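\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\agr}{\mathrm{agr}}

\title{Optimal codes that cannot be made systematic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear code can always be encoded systematically, and the classical families of optimal nonlinear codes are matched by systematic codes. We prove that systematic encoding nevertheless has a cost. Over every finite field $\FF_q$ there are infinitely many pairs $(k,d)$ for which the shortest code with $q^k$ words and distance $d$ is strictly shorter than the shortest systematic one, which in turn is strictly shorter than the shortest linear one. For even $q$, every large $k$ occurs. For binary codes with $k\ge 9$ and $d=2^{k-2}+2$, the three lengths are exactly $2^{k-1}+4$, $2^{k-1}+5$ and $2^{k-1}+k$, and no encoder of an optimal code leaves more than $12$ message bits in the clear. The separation comes from a bound on codes of relative distance at least $1-1/q$ which holds for systematic codes and fails for unrestricted ones.
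\end{abstract}

\section{Introduction}

Let $q$ be a prime power. An $(n,M,d)_q$ \textit{code} is a set of $M$ words of $\FF_q^n$, any two of which differ in at least $d$ coordinates. We compare unrestricted codes, linear codes, and the class that lies between them.

\begin{defn}
A code is \textit{$t$-systematic} if it has $t$ coordinates on which each of the $q^t$ possible patterns is shown by the same number of codewords. A code of size $q^k$ is \textit{systematic} if it is $k$-systematic.
\end{defn}

Thus a code of size $q^k$ is $t$-systematic exactly when it has an encoder that copies $t$ of the $k$ message symbols into fixed coordinates.

Following Guerrini, Meneghetti and Sala \cite{GMS}, we write $N_q(q^k,d)$, $S_q(k,d)$ and $L_q(k,d)$ for the least length of an unrestricted, a systematic and a linear code with $q^k$ words and distance $d$. Such a code is \textit{optimal} if its length is $N_q(q^k,d)$. Linear codes are systematic, so
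\begin{equation}\label{eq:chain}
N_q(q^k,d)\le S_q(k,d)\le L_q(k,d).
\end{equation}
When $d$ is large, the two ends of this chain are governed by two classical bounds \cite{Plotkin,Griesmer,SS}.

\begin{thm}[Plotkin bound]
Every $(n,M,d)_q$ code has $n\ge d\,\dfrac{1-1/M}{1-1/q}$.
\end{thm}

\begin{thm}[Griesmer bound]
$L_q(k,d)\ge g_q(k,d):=\sum_{i=0}^{k-1}\lceil d/q^i\rceil$.
\end{thm}

A \textit{generalized Hadamard matrix} (GH matrix) of order $n>1$ is an $n\times n$ matrix over $\FF_q$ in which the difference of any two distinct rows contains every field element $n/q$ times. For $q=2$ this is a Hadamard matrix in additive notation.

\begin{rem}\label{rem:GH}
Adding all constants to the rows of a GH matrix of order $n$ gives an $(n,qn,d)_q$ code with $d=(1-1/q)n$. If $q^{k-1}\le n<q^k$, then $N_q(q^k,d)=n$, because the Plotkin bound gives $N_q(q^k,d)\ge n(1-q^{-k})>n-1$.
\end{rem}

It is well established that linearity has a cost. In \cite{GMS} the second inequality in \eqref{eq:chain} is shown to be strict for $q=2$, $k\ge4$ and $d=2^k+2$, provided that a Hadamard matrix of order $2^k+4$ exists. The same paper, and later Alderson \cite{Alderson}, identify parameters for which the Griesmer bound survives without linearity. For $q>2$ and $d=4$, Yekhanin \cite{Yekhanin} shows that nonlinear codes save a constant fraction of the redundancy of long linear codes.

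Much less is known about the first inequality. Non-systematic perfect codes exist \cite{AS,PL}, but Hamming codes have the same parameters. Bellini, Guerrini and Sala \cite{BGS} call a code $C$ \textit{systematic-embedding} if it contains a systematic code of dimension $\lfloor\log_q|C|\rfloor$. They prove a bound under this hypothesis, and they observe that the known families of codes of maximum size satisfy it. Systematic encoding does have a cost for function-correcting codes \cite{RJR}, but there the distance required between two codewords depends on their messages. For ordinary codes we know of no earlier parameters with $N_q(q^k,d)<S_q(k,d)$.

We show that such parameters exist over every finite field. In Section \ref{sec:bound} we prove that a systematic $(n,q^k,d)_q$ code with $d\ge(1-1/q)n$ satisfies
$$
n=q^{k-1}\qquad\text{or}\qquad n\ge q^{k-1}+\frac{k}{3q},
$$
where $k/(3q)$ can be replaced by $k/2$ if $q=2$. A GH matrix whose order falls in the excluded interval therefore separates $N_q$ from $S_q$. In Section \ref{sec:binary} we determine all three terms of \eqref{eq:chain} for $q=2$, $k\ge 9$ and $d=2^{k-2}+2$, and we show that in the binary case the excluded interval is the longest possible up to a constant factor. In Section \ref{sec:GH} we build the GH matrices needed for other fields. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}: for every $q$, both inequalities in \eqref{eq:chain} are strict for infinitely many pairs $(k,d)$, at which optimal codes can display only $o(k)$ message symbols. Section \ref{sec:conclusions} lists what remains open.

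\section{A bound that holds only for systematic codes}\label{sec:bound}

Throughout this section $C$ is an $(n,M,d)_q$ code with $d\ge(1-1/q)n$, and
$$
\Delta=qn-M .
$$
We attach a quadratic form to $C$. When $\Delta$ is small, the distance condition determines this form on a subspace of small codimension. Information coordinates determine it, with a different value, on a second subspace. The two subspaces must then meet trivially.

Let $E$ be the space of $n$-tuples $y=(y_1,\dots,y_n)$ of functions $y_i:\FF_q\to\mathbb R$ with $\sum_a y_i(a)=0$, with the standard inner product. Its dimension is $(q-1)n$. For $c\in C$, let $v_c\in E$ be the vector whose $i$-th component is the indicator function of $c_i$ minus $1/q$. If $\agr(c,c')$ is the number of coordinates in which $c$ and $c'$ agree, then
\begin{equation}\label{eq:ip}
\langle y,v_c\rangle=\sum_{i=1}^n y_i(c_i),\qquad
\langle v_c,v_{c'}\rangle=\agr(c,c')-\frac nq .
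\end{equation}
In particular $\langle v_c,v_{c'}\rangle\le0$ for $c\ne c'$.

Join two codewords when this inner product is negative. For a connected component $K$ of the resulting graph, let $E_K$ be the span of the vectors $v_c$, $c\in K$. The spaces $E_K$ are mutually orthogonal. We call a component \textit{full} if it consists of $q$ words at mutual distance $n$.

This decomposition, like the first paragraph of the next proof, is standard for sets of vectors with non-acute angles; see Rankin \cite{Rankin} and Kuperberg \cite{Kuperberg}.

\begin{lem}\label{lem:component}
Let $\sigma=\lceil(3q+1)/2\rceil$. If a component $K$ is not full, then $\dim E_K\ge(1-1/\sigma)|K|$.
\end{lem}
\begin{proof}
We may assume that there is a non-zero relation $\sum_{c\in K}w_cv_c=0$. After a change of sign, the set $P=\{c:w_c>0\}$ is non-empty. The vector
$$
x=\sum_{c\in P}w_cv_c=\sum_{c\in K\setminus P}|w_c|v_c
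$$
has $\langle x,x\rangle\le0$, so $x=0$. For $c'\in K\setminus P$, the equality $\langle x,v_{c'}\rangle=0$ shows that $c'$ has no neighbour in $P$. Since $K$ is connected, $P=K$. Thus no non-zero relation has a zero coefficient, the relations form a line, and $\dim E_K=|K|-1$. It remains to prove that $|K|\ge\sigma$.

Scale the relation so that $\sum_{c\in K}w_c=q$. It then says that
\begin{equation}\label{eq:weights}
\sum_{c\in K:\;c_i=a}w_c=1\qquad\text{for all $i$ and all $a\in\FF_q$.}
\end{equation}
Hence $w_c\le1$. A word with $w_c=1$ agrees nowhere with another word of $K$, while a word with $w_c<1$ shares each of its symbols with another word of $K$.

Let $K'=\{c\in K:w_c<1\}$, which is non-empty because $K$ is not full. Put $q'=\sum_{c\in K'}w_c=q-|K\setminus K'|$. In the first coordinate the words of $K'$ use exactly $q'$ symbols, each at least twice. Therefore $|K|\ge q+q'$, and some $c\in K'$ has $w_c\le1/2$. Summing \eqref{eq:weights} over $i$, with $a=c_i$, we get
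$$
n(1-w_c)=\sum_{c'\in K'\setminus\{c\}}w_{c'}\,\agr(c,c')\le(q'-w_c)\frac nq .
$$
So $q'\ge q-(q-1)w_c\ge(q+1)/2$, and $|K|\ge(3q+1)/2$.
\end{proof}

Let $V$ be the sum of the spaces $E_K$ over the full components, and let $m=\dim V^\perp$. Let $u$ be the number of codewords outside the full components, and let $\rho$ be the dimension spanned by their vectors. These vectors lie in $V^\perp$, so Lemma \ref{lem:component} gives
\begin{equation}\label{eq:rho}
(1-1/\sigma)\,u\le\rho\le m .
\end{equation}

\begin{lem}\label{lem:codim}
We have $(q-1)\Delta=qm-(q-1)u$ and $m\le3(q-1)\Delta$. In particular $\Delta\ge0$. If $q=2$, then $m\le 3\Delta/2$.
\end{lem}
\begin{proof}
By \eqref{eq:ip}, the vectors of a full component form a regular simplex centred at the origin, and span a space of dimension $q-1$. If there are $p$ full components, then $m=(q-1)(n-p)$ and $u=M-qp$, which gives the identity. By \eqref{eq:rho},
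$$
(q-1)\Delta\ge\Bigl(q-\frac{(q-1)\sigma}{\sigma-1}\Bigr)m=\frac{\sigma-q}{\sigma-1}\,m .
$$
The last fraction is at least $1/3$, since $2\sigma\ge3q-1$. For $q=2$ we have $\sigma=4$, and it equals $2/3$.
\end{proof}

We can now prove the bound.

\begin{thm}\label{thm:bound}
Let $C$ be an $(n,M,d)_q$ code with $d\ge(1-1/q)n$ and $M\ne qn$.
\begin{enumerate}
\item If $C$ is $t$-systematic, then $t\le3(qn-M)$. For $q=2$ we have $t\le\frac32(2n-M)$.
\item If $q=2$ and $C$ is systematic of size $2^k$, then $k\le 2n-2^k$.
\end{enumerate}
\end{thm}
\begin{proof}
Consider the quadratic form $Q(y)=\sum_{c\in C}\langle y,v_c\rangle^2$ on $E$. If $K$ is a full component and $c'\in K$, then $\sum_{c\in K}v_c=0$, and so \eqref{eq:ip} gives $\sum_{c\in K}\langle v_{c'},v_c\rangle v_c=nv_{c'}$. The vectors of the other components are orthogonal to $v_{c'}$. By linearity, $\sum_{c\in C}\langle y,v_c\rangle v_c=ny$ for every $y\in V$. Hence
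\begin{equation}\label{eq:QV}
Q(y)=n\,\|y\|^2\qquad(y\in V).
\end{equation}

Let $J$ be a set of $t$ coordinates on which all patterns occur equally often. Let $E_J$ be the subspace of those $y$ with $y_i=0$ for $i\notin J$. For a uniformly random codeword $c$, the numbers $y_i(c_i)$, $i\in J$, are independent, with mean $0$ and variance $\|y_i\|^2/q$. Hence
\begin{equation}\label{eq:QJ}
Q(y)=\frac Mq\,\|y\|^2\qquad(y\in E_J).
\end{equation}
Since $M/q\ne n$, equations \eqref{eq:QV} and \eqref{eq:QJ} force $E_J\cap V=0$. Therefore $(q-1)t\le m$, and the first claim follows from Lemma \ref{lem:codim}.

Now let $q=2$, $M=2^k$ and $t=k$, and let $\pi$ be the orthogonal projection onto $E_J$. A vector of $E_J$ orthogonal to $\pi(V^\perp)$ lies in $V$, so $\pi(V^\perp)=E_J$. The vectors $\pi(v_c)$ are distinct and fall into opposite pairs, because every pattern on $J$ occurs once. Each full component accounts for one such pair. So the projections of the other $u$ codewords also fall into opposite pairs, and span a space of dimension at most $u/2$. Using $3u/4\le\rho\le m$, we obtain
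$$
k=\dim\pi(V^\perp)\le\frac u2+(m-\rho)\le m-\frac u4\le 2m-u=\Delta .
$$
\end{proof}

\begin{cor}\label{cor:gap}
Suppose that there is a GH matrix of order $n=q^{k-1}+e$, where $0<e<k/(3q)$, or where $q=2$ and $0<e<k/2$. Then, for $d=(1-1/q)n$,
$$
N_q(q^k,d)=n<S_q(k,d).
$$
\end{cor}
\begin{proof}
The equality is Remark \ref{rem:GH}. A systematic code of length at most $n$ can be padded with zeros to length $n$. It then has $qn-M=qe>0$, and Theorem \ref{thm:bound} gives $k\le3qe$, or $k\le2e$ if $q=2$. This contradicts the hypothesis.
\end{proof}

The next construction limits how far the corollary can be extended. It uses the familiar freedom to twist the blocks of a Kronecker product; see for example \cite{Dita}.

\begin{prop}\label{prop:twist}
Suppose that there is a GH matrix of order $n_0$. If $n=q^an_0\ge q^{k-1}$ and $a+1\le k\le q^a$, then there is a systematic $(n,q^k,(1-1/q)n)_q$ code.
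\end{prop}
\begin{proof}
Let $H$ be the matrix. After adding constants to its rows, we may assume that its first column is zero. Choose $J\subseteq\FF_q^a$ of size $k$ containing an affine basis. The restrictions to $J$ of the affine functions $\FF_q^a\to\FF_q$ form a subspace of $\FF_q^J$ of dimension $a+1$, which has $q^{k-a-1}\le n_0$ cosets. Choose functions $\phi_i:\FF_q^a\to\FF_q$, $1\le i\le q^{k-a-1}$, whose restrictions to $J$ represent these cosets.

For each $i$ and each affine function $f$, take the word with entries
$$
H_{ij}+\phi_i(x)+f(x)\qquad(x\in\FF_q^a,\ 1\le j\le n_0).
$$
Two words with different $i$ agree in $n_0/q$ places for each $x$. Two distinct words with the same $i$ agree for at most $q^{a-1}$ values of $x$. In both cases there are at most $n/q$ agreements. On the coordinates $(x,1)$ with $x\in J$, every pattern occurs once.
\end{proof}

\section{Exact lengths in the binary case}\label{sec:binary}

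The Hadamard matrices that we need are classical.

\begin{lem}[Turyn \cite{Turyn}]\label{lem:turyn}
For every $j\ge2$ there is a Hadamard matrix of order $2^j+4$.
\end{lem}
\begin{proof}
Let $(a,b)$ be a Golay pair of length $g=2^{j-2}$. The aperiodic autocorrelations of the four sequences $(a,1)$, $(a,-1)$, $(b,1)$, $(b,-1)$ sum to zero at every non-zero shift. Their circulants $A_1,\dots,A_4$ therefore satisfy $\sum A_iA_i^{\mathsf T}=4(g+1)I$. The Goethals--Seidel array \cite{GS} turns four such $\pm1$ circulants into a Hadamard matrix of order $4(g+1)$.
\end{proof}

In particular, the hypothesis on Hadamard matrices in \cite{GMS} is always satisfied.

\begin{thm}\label{thm:binary}
Let $k\ge9$ and $d=2^{k-2}+2$. Then
$$
N_2(2^k,d)=2^{k-1}+4,\qquad S_2(k,d)=2^{k-1}+5,\qquad L_2(k,d)=2^{k-1}+k .
$$
Moreover, no optimal code with these parameters is $t$-systematic with $t>12$.
\end{thm}
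\begin{proof}
Lemma \ref{lem:turyn} and Corollary \ref{cor:gap}, with $e=4$, give the value of $N_2$ and the inequality $S_2(k,d)\ge2^{k-1}+5$. The last claim is Theorem \ref{thm:bound} with $2n-M=8$.

We construct a systematic code of length $2^{k-1}+5$ over the alphabet $\{\pm1\}$. Put $h=2^{k-2}$, and let $y_1,\dots,y_h$ be the rows of the Sylvester matrix of order $h$. Take a Hadamard matrix of order $h+4$ with a column of ones, delete that column, and let $x_1,\dots,x_h$ be $h$ of the resulting rows. The codewords are
$$
(\epsilon y_i,\ \eta x_i,\ \epsilon,\ \epsilon\eta),\qquad 1\le i\le h,\quad \epsilon,\eta\in\{\pm1\}.
$$
For the words labelled $(i,\epsilon,\eta)$ and $(i',\epsilon',\eta')$, put $\alpha=\epsilon\epsilon'$ and $\beta=\eta\eta'$. Their inner product is $\alpha-\beta+\alpha\beta$ if $i\ne i'$, and $\alpha(h+1)+\beta(h+3)+\alpha\beta$ if $i=i'$. Its values are as follows.
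\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(\alpha,\beta)$ & $(1,1)$ & $(1,-1)$ & $(-1,1)$ & $(-1,-1)$\\
\hline
$i\ne i'$ & $1$ & $1$ & $-3$ & $1$\\
\hline
$i=i'$ & same word & $-3$ & $1$ & $-2h-3$\\
\hline
\end{tabular}
\end{center}
Distinct words have length $2h+5$ and inner product at most $1$, so their distance is at least $h+2=d$. The vectors $\epsilon y_i$ form a first-order Reed--Muller code of dimension $k-1$. Hence $k-1$ coordinates determine $(i,\epsilon)$, and the last coordinate then determines $\eta$. So the code is systematic.

Finally,
$$
g_2(k,d)=(2^{k-2}+2)+\sum_{i=1}^{k-2}(2^{k-2-i}+1)+1=2^{k-1}+k .
$$
This length is attained by a linear code. Encode an affine function on $\FF_2^{k-1}$ by its $2^{k-1}$ values, followed by its $k-1$ linear coefficients and their sum. A non-constant function then has weight at least $2^{k-2}+2$, and the constant $1$ has weight $2^{k-1}$.
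\end{proof}

Along a natural sequence of distances we can also locate, up to three values of the exponent, the point where the separation stops.

\begin{cor}\label{cor:threshold}
Let $2\le r\le k-2$ and $d=2^{k-2}+2^{r-1}$. Then $N_2(2^k,d)=2d$, and
\begin{enumerate}
\item $S_2(k,d)>N_2(2^k,d)$ if $2^r<k/2$;
\item $S_2(k,d)=N_2(2^k,d)$ if $2^r\ge4k$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $2d=2^{r-2}n_0$ with $n_0=2^{k+1-r}+4$. By Lemma \ref{lem:turyn}, both $n_0$ and $2d$ are orders of Hadamard matrices. Apply Remark \ref{rem:GH}, Corollary \ref{cor:gap} with $e=2^r$, and Proposition \ref{prop:twist} with $a=r-2$.
\end{proof}

Thus the interval of lengths above $2^{k-1}$ that is forbidden to systematic binary codes of relative distance $1/2$ has width between $k/2$ and $8k$ for large $k$.

\section{Generalized Hadamard matrices of order slightly above a power of $q$}\label{sec:GH}

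To use Corollary \ref{cor:gap} over an arbitrary field, we need a GH matrix whose order $n$ exceeds a power of $q$ by less than a small multiple of $\log n$. We obtain such matrices by adding and multiplying lengths of complementary sequences. For real Hadamard matrices this strategy goes back to Turyn \cite{Turyn} and Craigen \cite{Craigen}. Two difficulties have to be overcome here. The entries of a GH matrix include no substitute for the sign $-1$. Also, additions introduce factors $2$ in the order, which must be cancelled when $q$ is odd.

We pass to multiplicative notation. Let $G=\{[a]:a\in\FF_q\}$, with $[a][b]=[a+b]$, and let $R$ be the quotient of the group ring $\mathbb Q[G]$ by the ideal generated by $\sum_a[a]$. A sum of elements of $G$ vanishes in $R$ exactly when all elements occur equally often. On the commutative ring $R[z,z^{-1}]$ we use the involution $[a]^*=[-a]$, $z^*=z^{-1}$, and $X^*$ denotes the conjugate transpose of a matrix $X$.

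A GH matrix of order $n$ is then a matrix $H$ with entries in $G$ and $HH^*=nI$. An example of order $q$ is $F=([xy])_{x,y\in\FF_q}$. Kronecker products of GH matrices are GH matrices.

\subsection{Signs from quadratic forms}

The idea of letting quadratic Gauss sums supply the missing signs comes from de Launey and Dawson \cite{dLD}, who prove a stronger form of Lemma \ref{lem:absorb} for odd $q$. We include short proofs valid for all $q$.

\begin{lem}\label{lem:sign}
There are GH matrices $B_{00},B_{01},B_{10},B_{11}$ of order $q^2$ with $B_{01}B_{11}^*=-B_{00}B_{10}^*$.
\end{lem}
\begin{proof}
On $\FF_q^2$, let $\nu_0(u)=u_1u_2$, and let $\nu_1$ be the norm form of $\FF_{q^2}$ over $\FF_q$. The form $\nu_0$ takes the value $0$ exactly $2q-1$ times and every other value $q-1$ times. For $\nu_1$ these numbers are $1$ and $q+1$. Hence $\sum_u[\nu_b(u)]=(-1)^bq$ in $R$.

The bilinear form $\beta_b(x,y)=\nu_b(x+y)-\nu_b(x)-\nu_b(y)$ is non-degenerate in every characteristic. So there is a linear map $T_b$ with $\beta_b(x,T_by)=x\cdot y$. Put
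$$
B_{0b}=\bigl([\nu_b(x+u)]\bigr)_{x,u},\qquad
B_{1b}=\bigl([u\cdot y-\nu_b(T_by)]\bigr)_{y,u}.
$$
In both matrices, two distinct rows differ by a non-constant affine function of $u$, so they are GH matrices. Since
$$
\nu_b(x+u)-u\cdot y+\nu_b(T_by)=\nu_b(x+u-T_by)+x\cdot y ,
$$
the $(x,y)$ entry of $B_{0b}B_{1b}^*$ is $(-1)^bq\,[x\cdot y]$.
\end{proof}

\begin{lem}\label{lem:absorb}
If there is a real Hadamard matrix of order $\lambda\ge2$ with $j$ negative entries, then there is a GH matrix of order $\lambda q^{2j}$.
\end{lem}
\begin{proof}
Let $(\epsilon_{il})$ be the Hadamard matrix, and let $\delta$ be the Kronecker symbol. Define blocks of order $q^{2j}$ by
$$
X_{il}=\bigotimes_{(r,s):\ \epsilon_{rs}=-1}B_{\delta(i,r)\,\delta(l,s)} .
$$
Each block is a GH matrix. Fix $i\ne i'$, and consider the factor of $X_{il}X_{i'l}^*$ indexed by $(r,s)$. If $r\notin\{i,i'\}$, it is $q^2I$. Otherwise, by Lemma \ref{lem:sign} or its conjugate transpose, it is $(-1)^{\delta(l,s)}$ times a matrix independent of $l$. So $X_{il}X_{i'l}^*$ is $\epsilon_{il}\epsilon_{i'l}$ times a matrix independent of $l$, and its sum over $l$ is zero. Hence $(X_{il})$ is a GH matrix.
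\end{proof}

Taking $\lambda=2$ and $j=1$ gives the order $2q^2$. By Kronecker products,
\begin{equation}\label{eq:small}
\text{there is a GH matrix of order $2^iq^j$ whenever $j\ge\max(2i,1)$.}
\end{equation}

\subsection{Sums and products of lengths}

\begin{defn}
Let $U=\sum_{j=0}^{\ell-1}U_jz^j$, where the $U_j$ are $h\times h$ matrices over $R$.
\begin{itemize}
\item $U$ is an \textit{$(h,\ell)$-array} if all entries of all $U_j$ lie in $G$, and $UU^*=h\ell I$.
\item $U$ is an \textit{$(h,\ell)$-selector} if every row of every $U_j$ has exactly one non-zero entry, this entry lies in $G$, and $UU^*=\ell I$.
\end{itemize}
\end{defn}

Arrays are the analogue over $G$ of complete complementary codes \cite{SH}. An $(h,1)$-array is a GH matrix. Since $R[z,z^{-1}]$ is a commutative $\mathbb Q$-algebra, an array also satisfies $U^*U=h\ell I$.

\begin{lem}\label{lem:product}
Let $U$ be an $(h,\ell)$-array.
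\begin{enumerate}
\item There is a GH matrix of order $h\ell$.
\item If there is an $(h,\ell')$-selector, then there is an $(h,\ell\ell')$-array.
\item If $q\mid h$, then there is an $(h,q\ell)$-array.
\end{enumerate}
\end{lem}
\begin{proof}
For 1), replace $z$ by the cyclic shift matrix of order $\ell$. This substitution respects the involution, and turns each entry of $U$ into an $\ell\times\ell$ matrix with entries in $G$.

For 2), let $Y$ be the selector and put $X=Y(z^\ell)U(z)$. The coefficient of $z^{i\ell+j}$, where $0\le i<\ell'$ and $0\le j<\ell$, is $Y_iU_j$. Its entries lie in $G$, and $XX^*=h\ell\ell' I$.

For 3), apply 2) to the $(h,q)$-selector $I_{h/q}\otimes\bigl(F\,\mathrm{diag}(1,z,\dots,z^{q-1})\bigr)$.
\end{proof}

\begin{lem}\label{lem:sum}
If there are an $(h,\ell_1)$-array and an $(h,\ell_2)$-array, then there is a $\bigl(2h^2q^2,\ hq^2(\ell_1+\ell_2)\bigr)$-selector.
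\end{lem}
\begin{proof}
Let $U$ and $U'$ be the two arrays, and let $\ell=\ell_1+\ell_2$. The matrices $P_1=U\otimes I_h$ and $P_2=z^{\ell_1}I_h\otimes U'$ commute, and $P_iP_i^*=P_i^*P_i=h\ell_iI$. Put
$$
X=\begin{pmatrix}
P_1\otimes B_{00}&P_2\otimes B_{01}\\
z^{\ell-1}P_2^*\otimes B_{10}&z^{\ell-1}P_1^*\otimes B_{11}
\end{pmatrix}.
$$
The upper right block of $XX^*$ is $z^{1-\ell}P_1P_2\otimes(B_{00}B_{10}^*+B_{01}B_{11}^*)=0$. Hence $XX^*=hq^2\ell I$.

The exponents of $z$ in the two upper blocks fill $[0,\ell_1)$ and $[\ell_1,\ell)$. Those in the two lower blocks fill $[0,\ell_2)$ and $[\ell_2,\ell)$. Index the columns of $X$ by
$$
(b,x,y,u)\in\{0,1\}\times\mathbb Z_h\times\mathbb Z_h\times\FF_q^2 .
$$
Fix a row and an exponent $j\in[0,\ell)$. The columns in which $z^j$ occurs are obtained by fixing $b$ and one of $x,y$, and letting the other two indices vary. In all these columns the coefficient of $z^j$ lies in $G$.

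Give the column $(b,x,y,u)$ the colour $(x+y,u)$. In the given row, $z^j$ then occurs in exactly one column of each colour. Number the colours $0,\dots,hq^2-1$, and multiply every column of colour $i$ by $z^{i\ell}$. This leaves $XX^*$ unchanged, and now every exponent in $[0,hq^2\ell)$ occurs exactly once in every row.
\end{proof}

Starting from $F$, Lemma \ref{lem:product} gives a $(q,q^b)$-array for every $b\ge0$. By Lemma \ref{lem:sum},
\begin{equation}\label{eq:binomial}
\text{there is a $\bigl(2q^4,\ q^3(q^b+1)\bigr)$-selector for every $b\ge0$.}
\end{equation}
All these selectors have the same size. So any number of them can be applied in succession, and each multiplies the length by $q^b+1$ and by a power of $q$ only.

\subsection{The case $q$ even}

\begin{prop}\label{prop:even}
If $q$ is even, then there is a GH matrix of order $q^j+q^9$ for every $j\ge9$.
\end{prop}
\begin{proof}
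Apply the selector \eqref{eq:binomial}, with $b=j-9$, to a GH matrix of order $2q^4$, which exists by \eqref{eq:small}. By Lemma \ref{lem:product} we obtain a GH matrix of order $2q^7(q^b+1)$. The number $q^2/2$ is a power of $2$ and is at least $q$, so there is a surjective additive map $\tau:\FF_{q^2/2}\to\FF_q$. Then $([\tau(xy)])_{x,y}$ is a GH matrix of order $q^2/2$. The Kronecker product of the two matrices has order $q^9(q^b+1)$.
\end{proof}

\subsection{The case $q$ odd}

We use three results on real Hadamard matrices; see also the survey \cite{EKLO}.
\begin{itemize}
\item There is one of order $2(Q+1)$ for every prime power $Q\equiv1\pmod4$ (Paley \cite{Paley}).
\item For every positive integer $x$ there is one of order $2^wx$ for some $w\ge0$ (Seberry Wallis \cite{Wallis}).
\item If the orders $4x_1,4x_2,4x_3,4x_4$ occur, then so does $16x_1x_2x_3x_4$ (Craigen, Seberry and Zhang \cite{CSZ}).
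\end{itemize}
The next lemma will cancel the factors $2$ produced by Lemma \ref{lem:sum}.

\begin{lem}\label{lem:cancel}
If $q$ is odd, then $(q^{2^s}-1)/2^{11}$ is the order of a real Hadamard matrix, and is at least $2$, for some $s\ge1$.
\end{lem}
\begin{proof}
For $i\ge1$ let $m_i=(q^{2^i}+1)/2$. By Paley's theorem, $4m_i$ is a Hadamard order. By induction with the theorem of Craigen, Seberry and Zhang, so is $4^{r+1}m_1m_2\cdots m_{3r+1}$ for every $r\ge0$. Choose $w$ such that $2^w(q^2-1)$ is a Hadamard order. For $s=3r+2$ we have
$$
q^{2^s}-1=(q^2-1)\,2^{3r+1}m_1\cdots m_{3r+1}.
$$
So the Kronecker product of the two matrices has order $2^{w+1-r}(q^{2^s}-1)$. Take $r=w+12$.
\end{proof}

\begin{prop}\label{prop:odd}
If $q$ is odd, then there is a constant $\gamma=\gamma(q)$ with the following property. For infinitely many $k$ there are GH matrices of orders $q^{k-1}+e$ and $q^{k-2}+e'$, where
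$$
0<e\le e'\le\gamma\,(\log_2k)^{3\log_2q}.
$$
\end{prop}
\begin{proof}
Fix $s$ as in Lemma \ref{lem:cancel}. Call a pair of integers $(a,b)$ \textit{admissible} if $b\ge s$ and $a\ge3b$, and put
$$
\ell(a,b)=q^a\prod_{i=s}^{b-1}\bigl(q^{2^i}+1\bigr)=q^a\,\frac{q^{2^b}-1}{q^{2^s}-1}.
$$
Let
$$
h_1=2q^4,\qquad h_2=2h_1^2q^2=2^3q^{10},\qquad h_3=2h_2^2q^2=2^7q^{22}.
$$
By \eqref{eq:small}, all three are orders of GH matrices. Start from the matrix of order $h_1$, apply $b-s$ of the selectors \eqref{eq:binomial}, and then use part 3) of Lemma \ref{lem:product} to adjust the power of $q$. This gives an $(h_1,\ell(a,b))$-array for every admissible pair.

Take four admissible pairs $(a_i,b_i)$, and write $\ell_i=\ell(a_i,b_i)$. Lemmas \ref{lem:sum} and \ref{lem:product} give arrays of size $h_2$ and lengths $h_1q^2(\ell_1+\ell_2)$ and $h_1q^2(\ell_3+\ell_4)$. Used once more, they give an array of size $h_3$ and length $h_1h_2q^4\sum\ell_i$. So there is a GH matrix of order $2^{11}q^{40}\sum\ell_i$.

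By Lemmas \ref{lem:absorb} and \ref{lem:cancel}, there is also a GH matrix whose order is $(q^{2^s}-1)/2^{11}$ times a fixed power of $q$. The Kronecker product of the two has order
\begin{equation}\label{eq:four}
q^c\sum_{i=1}^4q^{a_i}\bigl(q^{2^{b_i}}-1\bigr),
\end{equation}
where $c$ depends only on $q$.

We choose the pairs so that the first two terms telescope. For an integer $r\ge s$ and for $j\in\{0,1\}$, put $a=3r+6$ and
$$
(a_1,b_1)=(a+2^{r+2},\,2^r),\qquad(a_2,b_2)=(a,\,r+2),\qquad(a_3,b_3)=(a_4,b_4)=(a+j,\,s).
$$
These pairs are admissible, and $a_2+2^{b_2}=a_1$. Hence \eqref{eq:four} equals $q^\kappa+e_j$, where
$$
\kappa=c+a_1+2^{2^r},\qquad e_j=q^{c+a}\bigl(2q^j(q^{2^s}-1)-1\bigr).
$$
A Kronecker product with $F$ gives the order $q^{\kappa+1}+qe_0$. Take $k=\kappa+2$, $e=qe_0$ and $e'=e_1$. Then $0<e\le e'\le\gamma q^{3r}$ for a constant $\gamma$ depending only on $q$. Finally $\log_2k\ge2^r$, so $q^{3r}\le(\log_2k)^{3\log_2q}$.
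\end{proof}

\section{Separation of the three lengths over every finite field}\label{sec:main}

One ingredient is still missing, namely a systematic code that beats the Griesmer bound at the distances in question. We obtain it from a first-order Reed--Muller code, by replacing the coordinates of one hyperplane with a slightly longer generalized Hadamard code.

\begin{lem}\label{lem:upper}
Let $k\ge3$ and $0<e\le e'$, with $q\mid e$, and put $d=(1-1/q)(q^{k-1}+e)$. If there is a GH matrix of order $q^{k-2}+e'$, then
$$
S_q(k,d)\le q^{k-1}+2e',\qquad g_q(k,d)\ge q^{k-1}+k-1 .
$$
\end{lem}
\begin{proof}
We return to additive notation. Choose distinct rows $H_w$ of the matrix, indexed by $w\in\FF_q^{k-2}$. Encode $(w,\alpha,\beta)\in\FF_q^{k-2}\times\FF_q\times\FF_q$ by the following blocks:
\begin{itemize}
\item for $x=0$, the row $H_w$ with $\beta$ added to every entry;
\item for each $x\in\FF_q\setminus\{0\}$, the vector $(w\cdot y+\alpha x+\beta)_{y\in\FF_q^{k-2}}$;
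\item a tail consisting of $e'$ copies of $\alpha$.
\end{itemize}
The first $q$ blocks have total length $q^{k-1}+e'$.

Consider two distinct messages $(w,\alpha,\beta)$ and $(w',\alpha',\beta')$. If $w\ne w'$, the words differ in a fraction $1-1/q$ of each of the first $q$ blocks. If $w=w'$ and $\alpha\ne\alpha'$, they differ throughout $q-1$ of these blocks and throughout the tail, hence in at least $(q-1)q^{k-2}+e'$ places. If only $\beta\ne\beta'$, they differ throughout the first $q$ blocks. In each case the distance is at least $d$.

In the block $x=1$, take the $k-1$ coordinates where $y$ is zero or a unit vector. Together with one coordinate of the tail they determine the message, so the code is systematic.

For the second claim, note that $d>(q-1)q^{k-2}$. Hence $\lceil d/q^i\rceil\ge(q-1)q^{k-2-i}+1$ for $0\le i\le k-2$, and the last term of $g_q(k,d)$ is at least $1$. The sum is at least $(q^{k-1}-1)+(k-1)+1$.
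\end{proof}

With $\gamma$ as in Proposition \ref{prop:odd}, define
$$
\theta_q(k)=\begin{cases}
3q^{10}&\text{if $q$ is even,}\\
3q\gamma\,(\log_2k)^{3\log_2q}&\text{if $q$ is odd.}
\end{cases}
$$
For fixed $q$ we have $\theta_q(k)=o(k)$.

\begin{thm}\label{thm:main}
Let $q$ be a prime power. For infinitely many $k$, and for every $k>3q^{10}$ if $q$ is even, there is a distance $d$ such that
$$
N_q(q^k,d)<S_q(k,d)<g_q(k,d)\le L_q(k,d).
$$
For these parameters, moreover,
\begin{enumerate}
\item no optimal code is $t$-systematic with $t>\theta_q(k)$;
\item $S_q(k,d)-N_q(q^k,d)\le\theta_q(k)$ and $L_q(k,d)-S_q(k,d)\ge k-\theta_q(k)$.
\end{enumerate}
\end{thm}
\begin{proof}
If $q$ is even, let $k>3q^{10}$ and $e=e'=q^9$, and use Proposition \ref{prop:even}. If $q$ is odd, take $k$, $e$ and $e'$ from Proposition \ref{prop:odd}, discarding the finitely many $k$ with $k\le\theta_q(k)$. In both cases there are GH matrices of orders $n=q^{k-1}+e$ and $q^{k-2}+e'$, and
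$$
0<3qe\le3qe'\le\theta_q(k)<k .
$$
The order of a GH matrix is a multiple of $q$, so $q\mid e$. Let $d=(1-1/q)n$.

Corollary \ref{cor:gap} gives $N_q(q^k,d)=n<S_q(k,d)$. Theorem \ref{thm:bound}, with $qn-M=qe$, gives 1). By Lemma \ref{lem:upper},
$$
S_q(k,d)-n\le2e'\le\theta_q(k),\qquad g_q(k,d)-S_q(k,d)\ge k-1-2e'\ge k-\theta_q(k)>0 .
$$
Together with the Griesmer bound, this proves the remaining claims.
\end{proof}

The pattern observed in \cite{BGS} therefore fails over every finite field.

\begin{cor}
For every prime power $q$ there are infinitely many pairs $(n,d)$ such that no $q$-ary code of maximum size with length $n$ and distance $d$ is systematic-embedding.
\end{cor}
\begin{proof}
Take $n$, $k$ and $d$ from the last proof. By Remark \ref{rem:GH} and Lemma \ref{lem:codim}, the maximum size is $qn$, and $\lfloor\log_q(qn)\rfloor=k$. There is no systematic $(n,q^k,d)_q$ code.
\end{proof}

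\section{Conclusions}\label{sec:conclusions}

Over every finite field, unrestricted, systematic and linear codes have three different optimal length functions. At the parameters of Theorems \ref{thm:binary} and \ref{thm:main}, the optimal codes are far from systematic: they can display only a bounded number of message symbols when $q$ is even, and a number polylogarithmic in $k$ when $q$ is odd. In the binary family, one additional coordinate raises this number from at most $12$ to $k$.

The lower bound that we prove for $S_q(k,d)-N_q(q^k,d)$ is one coordinate, and Theorem \ref{thm:binary} shows that this can be the exact value. We do not know whether the difference is unbounded for fixed $q$. All our examples have relative distance $1-1/q$, and they do not decide whether systematic codes reach the best asymptotic rate at smaller relative distances. Two narrower questions also remain. For odd $q$ our set of dimensions is very sparse, and we expect every large $k$ to occur. For $q=2$, $d=2^{k-2}+2$ and $5\le k\le8$, our arguments leave $S_2(k,d)$ undecided between $2^{k-1}+4$ and $2^{k-1}+5$.

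\end{document}
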